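# A TANGENT PLANE PROOF OF KONNO'S CUTTING PLANE THEOREM

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

H. Tuy [8] showed how to cut a locally optimal vertex away from a polytope on which a convex function is being maximized. For quadratic objectives, H. Konno [5] gave a procedure which improves such a cut by linear programming. His main result is Theorem 3.6 of [5]: if the quadratic form is positive definite, the procedure either finds a feasible point reaching the target value or produces a cut strictly deeper than Tuy's.

Konno's argument rests on an associated bilinear program. Validity of the cut is obtained from the equivalence of the two programs, from results of the companion paper [4], and from a symmetry argument on a partition of the polytope into three parts. Depth is obtained from a comparison lemma, two cases, and a further argument by contradiction. The later accounts of the comparison with Tuy's cut known to us ([3, Chapter V], [7, Section 3.2]) also bound the objective by the bilinear function. E. Balas and C.-A. Burdet [1] derive related cuts from polar sets.

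We will write each coefficient of Konno's cut as the maximum of a ratio whose numerator is, up to a factor 2, a partial derivative of the objective. Validity then follows by summing over the coordinates, and strict depth follows from one tangent plane inequality. Each takes one displayed computation. No bilinear programming theory, partition or comparison lemma is needed. The proof also gives a version for semi-definite forms, in which an infinite intercept is allowed as a third outcome.

Two ingredients have close precedents. Z. Qu, D. Sun and J. Xu [6, Appendix A.3] validate a generalization of Konno's cut by multiplying inequalities by the coordinates and summing, and our proof of validity uses the same device. Also, for a quadratic function the tangent plane inequality is algebraically equivalent to bounding the bilinear function by the mean of its two diagonal values. That bound is implicit in the proof of [5, Lemma 3.5], which records only the weaker bound by their maximum, and it is used for local search in [6, proof of Lemma 6]. Our contribution is the short route from the definition of the cut to the whole theorem. We claim no new inequality, and no priority for the semi-definite case.

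## 2. Canonical Representation and Valid Cuts

Consider the maximization of a convex quadratic function over a non-empty bounded set $\{x \mid Ax=b,\ x\ge 0\}$. In terms of the nonbasic variables $y\in R^\ell$ of a feasible basis, the problem reads

$$
\begin{aligned}
\max\ & g(y)=\phi_o+2d^ty+y^tDy\\
\text{s.t.}\ & y\in Y=\{y \mid Fy\le f,\ y\ge 0\}.
\end{aligned}
\tag{2.1}
$$

Here $Y$ is compact, $0\in Y$, and $D$ is symmetric and positive semi-definite. Since $x$ is an injective affine function of $y$, the matrix $D$ is positive definite whenever the original quadratic form is.

The target value is $L=\phi_{max}+\varepsilon$, where $\phi_{max}$ is the best objective value found so far and $\varepsilon$ is a tolerance. Konno works at an $\varepsilon$-locally maximum basic feasible solution. Of his standing assumptions there we keep only

$$
d\le 0,\qquad L>\phi_o . \tag{2.2}
$$

**Definition 2.1.** For $\omega\in(0,\infty]^\ell$, with $1/\infty=0$, let

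$$
H(\omega)=\Big\{y \ \Big|\ \sum_{i=1}^{\ell} y_i/\omega_i\ge 1\Big\}.
$$

This cut always excludes the origin. It is *valid* if it contains every $y\in Y$ with $g(y)>L$. It is *strictly deeper* than $H(\theta)$ if $\omega_i>\theta_i$ for all $i$.

**Definition 2.2.** Let $e_i$ be the $i$th unit vector. *Tuy's cut* is $H(\theta)$, where

$$
\theta_i=\sup\{\lambda\ge 0 \mid g(se_i)\le L \text{ for all } 0\le s\le\lambda\}.
$$

If $D$ is positive definite, then $\theta_i$ is finite and is the larger root of $g(\lambda e_i)=L$.

**Definition 2.3.** Let $Z\subseteq Y$ be non-empty and compact, and put $\psi(y,z)=\phi_o+d^ty+d^tz+y^tDz$. *Konno's cut* for $Z$ is $H(\tau)$, where

$$
\tau_i=\sup\{\lambda\ge 0 \mid \psi(se_i,z)\le L \text{ for all } 0\le s\le\lambda,\ z\in Z\}.
$$

In the procedure, $Z$ is the part of $Y$ which survives the earlier cuts.

We have scaled (2.1) as in [7], so that $g(y)=\psi(y,y)$. The proofs in the working paper [5] use this identity, although its displayed objective carries a factor $\frac12$ which its displayed $\psi$ lacks. The scalings must agree: with $g=y^2/2$, $\psi=yz$, $Z=Y=[0,1]$ and $L=1$, one would have $\tau=1<\sqrt2=\theta$ although $g<L$ on $Y$.

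## 3. Validity and Depth of the Cut

Put

$$
p(z)=d+Dz=\tfrac12\nabla g(z),\qquad h(z)=L-\phi_o-d^tz .
$$

By (2.2), $h>0$ on $Y$. Expanding both sides shows that

$$
z^tp(z)=h(z)+g(z)-L. \tag{3.1}
$$

The condition $\psi(se_i,z)\le L$ is the same as $s\,p_i(z)\le h(z)$. Hence

$$
\frac1{\tau_i}=\max\Big\{0,\ \max_{z\in Z}\frac{p_i(z)}{h(z)}\Big\}. \tag{3.2}
$$

Let $z^i\in Z$ be any point attaining the inner maximum. Such a point exists by compactness.

**Theorem 3.1.** *Assume (2.2) and let $D$ be positive semi-definite. Let $Z\subseteq Y$ be a non-empty compact set containing every $y\in Y$ with $g(y)>L$, and let $H(\tau)$ be Konno's cut for $Z$. Then*

(i) *$H(\tau)$ is valid;*

(ii) *for each $i$ with $\tau_i<\infty$, either $g(z^i)\ge L$ or $\tau_i>\theta_i$.*

**Proof.** (i) Let $y\in Y$ and $g(y)>L$. Then $y\in Z$ and $y\ge0$, so (3.2) and (3.1) give

$$
\sum_{i=1}^{\ell}\frac{y_i}{\tau_i}\ \ge\ \frac{y^tp(y)}{h(y)}\ =\ 1+\frac{g(y)-L}{h(y)}\ >\ 1 .
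$$

(ii) Write $z=z^i$, so that $\tau_ip_i(z)=h(z)$. The convex function $g$ lies above its tangent plane at $z$. Together with (3.1), this gives

$$
g(\tau_ie_i)\ \ge\ g(z)+2\big(\tau_ip_i(z)-z^tp(z)\big)\ =\ 2L-g(z). \tag{3.3}
$$

If $g(z)<L$, then $g(\tau_ie_i)>L$, and hence $\tau_i>\theta_i$ by Definition 2.2 and the continuity of $g$. ||

Inequality (3.3) also measures the gain. If $z^i$ falls short of the target by $\delta>0$, then the objective at Konno's intercept exceeds the target by at least $\delta$, whereas at Tuy's intercept it equals the target.

The proof uses (2.2) only to ensure that $h>0$ on $Z$ and that Tuy's intercepts are positive. It therefore also covers the boundary case $L=\phi_o$, provided that every $d_i$ is negative and $0\notin Z$.

## 4. Iterative Improvement and a Worked Example

Konno's procedure can be stated as follows. As in his linear programs, points on a cutting hyperplane are retained.

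*Step 1.* Let $Z=Y$, or let $Z=Y\cap H(\omega)$ for any valid cut $H(\omega)$.

*Step 2.* If $Z$ is empty, stop. Otherwise compute $\tau$ from (3.2), together with a point $z^i$ for each finite $\tau_i$.

*Step 3.* Replace $Z$ by $Z\cap H(\tau)$. Return to Step 2 if further improvement is wanted.

The next statement contains Theorem 3.6 of [5], together with the validity of all the cuts generated.

**Theorem 4.1 (Konno).** *Assume (2.2) and let $D$ be positive definite. Every round with $Z$ non-empty produces a valid cut. In that round, either one of the points $z^i\in Y$ satisfies $g(z^i)\ge\phi_{max}+\varepsilon$, or the cut is strictly deeper than Tuy's. If $Z$ becomes empty, then $g\le\phi_{max}+\varepsilon$ on $Y$.*

**Proof.** Initially $Z$ is compact and contains every $y\in Y$ with $g(y)>L$. By Theorem 3.1(i), Step 3 preserves this property. This proves the first and last assertions. The second is Theorem 3.1(ii), since every $\theta_i$ is finite, so that $\tau_i=\infty$ also implies $\tau_i>\theta_i$. ||

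It remains to note that $\tau_i$ and $z^i$ are exactly what Konno's linear programs compute. Write the current polytope as $Z=\{z \mid Gz\le r,\ z\ge0\}$. His $i$th program is

$$
\begin{aligned}
\min\ & -d^tu+(L-\phi_o)u_o\\
\text{s.t.}\ & Gu\le ru_o,\quad (Du)_i+d_iu_o=1,\quad u\ge0,\quad u_o\ge0 .
\end{aligned}
\tag{4.1}
$$

Every feasible solution has $u_o>0$. Otherwise $u$ would be a recession direction of the non-empty bounded set $Z$, so $u=0$, contrary to the equality constraint. The substitution $(u,u_o)=(z,1)/p_i(z)$ of Charnes and Cooper [2] is therefore a bijection from $\{z\in Z \mid p_i(z)>0\}$ onto the feasible set of (4.1). It turns the objective into $h(z)/p_i(z)$. By (3.2), the program is infeasible exactly when $\tau_i=\infty$. Otherwise its value is $\tau_i$, and any optimal solution yields $z^i=u/u_o$.

For an illustration, take the data of [5, Figure 3.3]:

$$
g(y)=-2y_1-3y_2+2y_1^2-2y_1y_2+2y_2^2,
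$$

with $Y$ the hexagon whose vertices are listed in Table 4.1. Choose $L=3$ and $Z=Y$. Then

$$
p(z)=\big(-1+2z_1-z_2,\ -\tfrac32-z_1+2z_2\big),\qquad h(z)=3+z_1+\tfrac32z_2 .
$$

A ratio of affine functions with positive denominator attains its maximum over a polytope at a vertex, so the cut can be read from the table.

**Table 4.1**

| $z$ | $(0,0)$ | $(1,0)$ | $(2,1)$ | $(3,3)$ | $(1,2)$ | $(0,1)$ |
|---|---|---|---|---|---|---|
| $g(z)$ | $0$ | $0$ | $-1$ | $3$ | $-2$ | $-1$ |
| $p_1/h$ | $-1/3$ | $1/4$ | $\mathbf{4/13}$ | $4/21$ | $-1/7$ | $-4/9$ |
| $p_2/h$ | $-1/2$ | $-5/8$ | $-3/13$ | $1/7$ | $\mathbf{3/14}$ | $1/9$ |

Both $z^1=(2,1)$ and $z^2=(1,2)$ fall short of the target, so the cut must be strictly deeper than Tuy's. Indeed,

$$
\tau=\Big(\frac{13}{4},\frac{14}{3}\Big)\approx(3.25,\,4.67),\qquad
\theta=\Big(\frac{1+\sqrt7}{2},\frac{3+\sqrt{33}}{4}\Big)\approx(1.82,\,2.19).
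$$

## REFERENCES

[1] Balas, E. and Burdet, C.-A. "Maximizing a Convex Quadratic Function Subject to Linear Constraints," Management Science Research Report No. 299, Carnegie-Mellon University, 1973.

[2] Charnes, A. and Cooper, W.W. "Programming with Linear Fractional Functionals," Naval Research Logistics Quarterly, 9 (1962), 181-186.

[3] Horst, R. and Tuy, H. Global Optimization: Deterministic Approaches, 3rd ed., Springer, Berlin, 1996.

[4] Konno, H. "A Cutting Plane Algorithm for Solving Bilinear Programs," IIASA Working Paper WP-74-75, 1974.

[5] Konno, H. "Maximization of a Convex Quadratic Function under Linear Constraints," IIASA Working Paper WP-74-76, 1974. Journal version: Mathematical Programming, 11 (1976), 117-127. Numbering refers to the working paper.

[6] Qu, Z., Sun, D. and Xu, J. "Progressive Bound Strengthening via Doubly Nonnegative Cutting Planes for Nonconvex Quadratic Programs," arXiv:2510.02948, 2025.

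[7] Qu, Z., Zeng, T. and Lou, Y. "Globally Solving Concave Quadratic Programs via Doubly Nonnegative Relaxation," arXiv:2302.05930, 2023.

[8] Tuy (Tui), H. "Concave Programming under Linear Constraints," Soviet Mathematics Doklady, 5 (1964), 1437-1440.
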